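\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\util}{\mathrm{Util}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\aexp}{\alpha_{\rm exploit}}

\title{\bf False Discovery Control with Partial Feedback:\\ A Short Martingale-Based Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender learns whether an applicant repays only by granting the loan. Keswani, Mehrotra, and Celis (2024) proposed a framework that collects such outcomes by exploration, and their main theorem bounds its false discovery rate in every iteration. We give a short proof of this guarantee from one elementary martingale inequality. The proof needs neither VC theory nor independence between exploration decisions, and it improves the dependence of the batch size on the accuracy from cubic to quadratic. The theorem is false exactly as printed, so some corrections are unavoidable. We start the exploitation region at the set accepted by the initial classifier, and we retain an error term and a parameter that occur in the original proof but not in its statement. A two-point counterexample accounts for each correction.
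\end{abstract}

\section{Introduction}

Classifiers used in lending, hiring, and medicine determine which data their successors are trained on. A bank that never lends to some kind of applicant never finds out that such applicants repay. It can find out by accepting a few of them at random, but it must keep the fraction of bad loans small in every year while it does so.

Keswani, Mehrotra, and Celis \cite{KMC}, henceforth KMC, address this by splitting the domain in two. On an \emph{exploitation region} they apply a classifier trained under a false discovery rate (FDR) constraint. Elsewhere they accept a limited number of random applicants, and points move into the exploitation region as they accumulate exploration weight. Their main result \cite[Theorem~4.1]{KMC} bounds the FDR of each iteration. The generalization bound behind it \cite[Lemma~6.1]{KMC} also underlies their other two theorems.

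The difficulty is that past labels decide which future labels are seen. KMC's proof argues that certain exploration decisions are nevertheless independent, matches up copies of a point across iterations, and applies a sequence of Chernoff bounds. A VC bound and a chain of ratio estimates then give the FDR. \emph{Can the guarantee be proved without extracting any independence from the algorithm?}

\subsection{Our Contributions}

We show that it can (Theorem~\ref{thm:main}). Arrivals, observed labels, and exploration draws are all counted by sums of indicators. Any such sum stays close, at all times, to the sum of its conditional probabilities. After one union bound the argument is deterministic and has three short steps. It covers every distribution on a finite domain, every hypothesis class, every utility, and every positive exploration strategy. It also treats the algorithm's fixed-budget sampling directly, whereas the original proof replaces it with independent coin flips. The only result we quote is Ville's maximal inequality.

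We do not prove the literal wording of \cite[Theorem~4.1]{KMC}, which is false. Our statement differs from it in three ways.
\begin{enumerate}
\item The pseudocode in \cite{KMC} starts with an empty exploitation region, and so has no exploration budget at first. We start with the set that the initial classifier accepts. With the empty start, the conclusion fails for arbitrarily large batches (Example~\ref{ex:start}).
\item The printed exploration budget leaves no room for sampling error (Example~\ref{ex:margin}). For that budget we obtain level $\alpha+\xi$, for any $\xi>0$. For a slightly smaller budget we obtain level $\alpha$ exactly.
\item The batch size must depend on the exploration rate (Example~\ref{ex:rate}).
\end{enumerate}
The last two points give up nothing relative to KMC's proof, which has both an additive error and this dependence. As a by-product, we obtain corrected forms of their two utility theorems (Corollary~\ref{cor:utility}).

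\subsection{Related Works}

The closest work is \cite{KMC}, which contains the only earlier proof that we know of. The model and the algorithm are theirs. So is the plan of estimating feature frequencies and conditional label probabilities separately while discounting rare points.

The comparison of dependent indicators with their conditional probabilities goes back to L\'evy, and its exponential form to Freedman \cite{Freedman}; see Howard et al.\ \cite{Howard} for a general treatment. Lemma~\ref{lem:count} is a standard inequality of this kind. Dann, Lattimore, and Brunskill \cite{Dann} use time-uniform bounds to control both visit counts and empirical estimates in reinforcement learning, and we borrow that approach. Our contribution is to apply it to KMC's budgeted exploration.

Learning from accepted examples alone is also studied as apple tasting \cite{Helmbold}, and under fairness constraints by Bechavod et al.\ \cite{Bechavod}. Gu et al.\ \cite{Gu} prove asymptotic control of the cumulative FDR under partial feedback, for a different algorithm and under smoothness assumptions.

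\section{Model and Classification}

Let $\mathcal X$ be a finite feature set and $[p]$ the set of protected groups. We call $u=(x,z)\in U:=\mathcal X\times[p]$ a \emph{cell}. The domain is $D:=U\times\{0,1\}$, the unknown distribution on it is $\mu$, and the hypothesis class is $\cF\subseteq\{0,1\}^U$. For a measure $\nu$ on $D$ and $A\subseteq U$, we write $\nu(A)$ for $\nu(A\times\{0,1\})$ and $\nu|A$ for the normalized restriction to that set. The law of the label in cell $u$ is $q(\cdot\mid u)$, chosen arbitrarily if $\mu(u)=0$. Given payoffs $\gamma=(\gamma_{ij})$, the utility of $h$ is $\util_\mu(h):=\sum_{i,j}\gamma_{ij}\Pr_\mu[h=i,\,Y=j]$.

\begin{definition}[\textbf{Feasibility}]
A classifier $h$ is \emph{$(\alpha,\lambda)$-feasible} if $\Pr_\mu[Y=0\mid h=1]\le\alpha$ and $\Pr_\mu[h=1]\ge\lambda$.
\end{definition}

Individuals arrive in independent batches $S_0,S_1,\dots$, each of $n$ i.i.d.\ draws from $\mu$. An individual's cell is visible on arrival, and the label becomes visible only after acceptance. The historical batch $S_0$ was screened by a given $f_0\in\cF$, so its labels are known exactly on $\{f_0=1\}$. We write $\FDP_t$ for the fraction of the individuals accepted in iteration $t$ who have label $0$, with $0/0:=0$. As in \cite[Section~6.1]{KMC}, iteration $t$ \emph{satisfies the $\alpha$-FDR constraint} if $\FDP_t\le\alpha$.

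\section{The Framework}\label{sec:framework}

The parameters are $0<\aexp<\alpha<1$, thresholds $\lambda,\tau\in(0,1]$, a tolerance $0<\eps\le\lambda/2$, and an exploration rate $b>0$. Put $a:=\aexp+\eps$. KMC's proofs call the rate $\alpha_{\rm explore}$, and their pseudocode sets it to
\[
b_0:=\frac{\alpha-a}{1-\alpha}.
\]
An \emph{exploration strategy} $g$ assigns to each $f\in\cF$ positive weights $g(u;f)$, normalized to sum to one over $u\in U$. Let $\sigma:=\min_{u,f}g(u;f)$.\footnote{The proofs in \cite{KMC} likewise treat $g$ as normalized, take $\eps\le\lambda/3$, and use the estimator defined below.}

Start with the exploitation region $E_1:=\{f_0=1\}$. Iteration $t\ge1$ proceeds as follows.
\begin{description}
\item[Learning.] Let $\bar\mu_t(u)$ be the frequency of cell $u$ in $S_0,\dots,S_t$ together. Let $K_t(u)$ be the number of labels observed in $u$ before iteration $t$, and let $\widehat q_t(\cdot\mid u)$ be their empirical distribution. If $K_t(u)=0$, then $\widehat q_t(\cdot\mid u)$ may be zero or any distribution. Set
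\[
\nu_t(u,y):=\bar\mu_t(u)\,\widehat q_t(y\mid u),\qquad \eta_t:=\nu_t|E_t.
\]
Choose $f_t$ to maximize $\util_{\eta_t}(h)$ over $h\in\cF$ subject to
\begin{equation}\label{eq:program}
\Pr\nolimits_{\eta_t}[h=1]\ge\lambda-\eps
\qquad\text{and}\qquad
\Pr\nolimits_{\eta_t}[Y=0\mid h=1]\le a.
\end{equation}
\item[Exploitation.] Accept all members of $S_t$ whose cell lies in $A_t:=E_t\cap\{f_t=1\}$. Let $k_t$ be their number.
\item[Exploration.] The \emph{pool} consists of the members of $S_t$ outside $E_t$. Draw and accept $\lfloor bk_t\rfloor$ of them, or all of them if there are fewer. Each draw picks a remaining member with probability proportional to its weight $g(u;f_t)$.
\item[Observation and Region Update.] Observe the labels of those accepted, and set
\[
E_{t+1}:=E_t\cup\Big\{u:\ \sum\nolimits_{i=1}^{t}g(u;f_i)>\tau\Big\}.
\]
\end{description}
This is Algorithm~1 of \cite{KMC}, except that $E_1$ is nonempty and so the first iteration needs no special rule. KMC leave the algorithm undefined when the learning step has no solution. We let it stop and accept no one further.

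\section{Theoretical Results}

Fix an accuracy $\xi\in(0,1]$ and a confidence parameter $\delta\in(0,1]$, and put $\beta:=\min\{b,1\}$. Our requirement on the batch size is
\begin{equation}\label{eq:n}
n\ \ge\ \frac{25600\,|D|}{\beta\,\tau\,\lambda^4\,\xi^2}\,\log\frac{12|D|}{\sigma\delta}.
\end{equation}

\begin{theorem}[\textbf{FDR control in each iteration}]\label{thm:main}
Suppose that $f_0$ is $(\alpha,\lambda)$-feasible and that \eqref{eq:n} holds. For each $t\ge1$, with probability at least $1-\delta$,
\[
\FDP_t\ \le\ \frac{a+b+\xi}{1+b}.
\]
The right side is at most $\alpha+\xi$ if $b=b_0$, and at most $\alpha$ if $b\le b_0-\xi/(1-\alpha)$. If $f_0$ is also $(\aexp,\lambda)$-feasible and $\xi\le\eps$, then on the same event the algorithm never stops.
\end{theorem}

Taking $\xi=\eps$ gives $\FDP_t\le\aexp+\alpha_{\rm explore}+2\eps$, which is the inequality that the proof in \cite[Section~6.1]{KMC} sets out to establish. If also $b\ge\eps$, then $n\ge|D|\cdot\mathrm{poly}(1/\lambda,1/\tau,1/\eps)\cdot\log(|D|/(\sigma\delta))$ suffices, as in their statement. Their explicit bound is proportional to $1/(b\tau\lambda\eps^{3})$, for an error of order $\eps/\lambda$. For that error and $b\le1$, ours is proportional to $1/(b\tau\lambda^2\eps^{2})$, which saves a factor of order $\lambda/\eps$.

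The same proof controls utility. For group-wise statements, the argument in \cite[Section~6.2]{KMC} works with one program per group, and we call this the \emph{group-wise variant}. In it, $\cF$ is a product of one class for each group. The $z$-th component of $f_t$ maximizes utility under $\eta_t$ conditioned on $Z=z$, subject to \eqref{eq:program} with the event $\{h=1\}$ replaced by $\{h=1,Z=z\}$.

\begin{corollary}[\textbf{Improvement and convergence of utility}]\label{cor:utility}
Assume the hypotheses in the first sentence of Theorem~\ref{thm:main}, let $\xi\le\eps$, and put $\Gamma:=\max\gamma_{ij}-\min\gamma_{ij}$. With probability at least $1-\delta$, the following holds for all $s\ge1$ for which $f_s$ is defined. Let $G=E_s$ or, in the group-wise variant, let $G=E_s\cap\{Z=z\}$ for any $z$. Then
\[
\util_{\mu|G}(f_s)\ \ge\ \util_{\mu|G}(h)-\Gamma\xi
\]
for every $h\in\cF$ such that $A:=G\cap\{h=1\}$ satisfies $\mu(A)\ge\lambda\mu(E_s)$ and $\Pr_{\mu|A}[Y=0]\le a-\xi$.
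\end{corollary}

Taking $h$ to be an earlier $f_i$ that meets these two conditions gives the counterpart of \cite[Theorem~4.2]{KMC}. Once $s>1+\tau/\min_{x,f}g((x,z);f)$, the region $E_s$ contains all of group $z$. Thus $G$ eventually becomes the whole domain or the whole group, which gives the counterpart of \cite[Theorem~4.3]{KMC}. Those two theorems do not restrict the comparator in this way, and Example~\ref{ex:utility} shows that a restriction is needed.

\textbf{Key proof technique.}
The main task is to show that a cell enters the exploitation region with many labels. If a constant fraction of a batch's copies of the cell are accepted, this is immediate. Otherwise many copies remain in the pool throughout, so every draw has a substantial chance of picking one, \emph{whatever happened earlier}. A lower bound on these conditional probabilities is all that the martingale inequality needs.

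\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t$, and let $\mu_i$ be the empirical distribution of $S_i$ on $D$, unobserved labels included. Call $A\subseteq U$ \emph{large} if $\mu(A)\ge\lambda^2/3$. The theorem follows from the next lemma, whose case $A=E_s$ is KMC's generalization bound.

\begin{lemma}\label{lem:main}
Suppose that $\mu(E_1)\ge\lambda$ and that \eqref{eq:n} holds. With probability at least $1-\delta$, in every iteration $s$ that the algorithm reaches:
\begin{enumerate}
\item[(i)] if $f_s$ is defined, then $A_s$ is large;
\item[(ii)] for every large $A\subseteq E_s$, both $\eta_s|A$ and $\mu_t|A$ are within $\xi/2$ of $\mu|A$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:main}]
The bound is trivial if $f_t$ is undefined or $a+\xi>1$. Otherwise, the lemma with $A=A_t$ and \eqref{eq:program} show that at most $(a+\xi)k_t$ of the $k_t$ individuals accepted by exploitation have label $0$. Exploration accepts $k'\le bk_t$ more, so
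\[
\FDP_t\le\frac{(a+\xi)k_t+k'}{k_t+k'}\le\frac{a+\xi+b}{1+b}.
\]
For the last claim, apply (ii) to the large sets $E_s$ and $E_1$. This gives $\Pr_{\eta_s}[f_0=1]\ge\lambda-\xi/2$ and $\Pr_{\eta_s}[Y=0\mid f_0=1]\le\aexp+\xi/2$. Hence $f_0$ satisfies \eqref{eq:program} in every iteration.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:main}}

We use Ville's inequality \cite{Ville,Howard}: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\exists k:M_k\ge c]\le1/c$ for every $c>0$.

\begin{lemma}\label{lem:count}
Let $B_1,B_2,\dots\in\{0,1\}$ be adapted to a filtration $(\mathcal G_j)$, and let $p_j:=\Pr[B_j=1\mid\mathcal G_{j-1}]$. For $\theta\in(0,1]$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\Big|\sum\nolimits_{j\le k}(B_j-p_j)\Big|\le\theta\sum\nolimits_{j\le k}p_j+\ell/\theta\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
For $w=\pm\theta$, we have $\mathbb E[e^{wB_j}\mid\mathcal G_{j-1}]=1+p_j(e^w-1)\le e^{p_j(w+\theta^2)}$. So $\exp\sum_{j\le k}\big(w(B_j-p_j)-\theta^2p_j\big)$ is a supermartingale. Apply Ville's inequality with $c=e^\ell$.
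\end{proof}

\textbf{The good event.} Set
\[
\theta:=\frac{\xi}{16},\qquad
\rho:=\frac{\theta\lambda^2}{|D|},\qquad
\kappa:=\frac{\beta\tau\lambda^2}{100},\qquad
\ell:=\log\frac{12|D|}{\sigma\delta},
\]
so that \eqref{eq:n} reads $\ell/\theta\le\kappa\rho n$. Let $I:=\{0,1,\dots,\lfloor1/\sigma\rfloor+1\}\cup\{t\}$, and note that $|I|\le4/\sigma$.

Reveal each batch in this order: all its cells, then the exploration draws one at a time, then the labels one at a time. Decisions do not use the labels of the current batch. Hence, given everything revealed before it, a label in cell $u$ has law $q(\cdot\mid u)$. Let $P_s(u)$ be the sum, over the draws before iteration $s$, of the conditional probability that the draw picks a member of cell $u$.

Lemma~\ref{lem:count} gives the following, for all $(u,y)\in D$, all $i\in I$, and all iterations $s$ reached:
\begin{align}
|\mu_i(u,y)-\mu(u,y)|&\le\theta\mu(u,y)+\kappa\rho,\label{eq:batch}\\
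|\bar\mu_s(u)-\mu(u)|&\le\theta\mu(u)+\kappa\rho,\label{eq:pooled}\\
K_s(u)\,|\widehat q_s(y\mid u)-q(y\mid u)|&\le\theta K_s(u)\,q(y\mid u)+\kappa\rho n,\label{eq:labels}\\
K_s(u)&\ge(1-\theta)P_s(u)-\kappa\rho n.\label{eq:draws}
\end{align}
For \eqref{eq:batch} and \eqref{eq:pooled}, the indicators mark the i.i.d.\ arrivals of $(u,y)$ in $S_i$ and of $u$ in the whole stream, in their natural filtrations. The other two use the order of revelation above. For \eqref{eq:labels} the indicator is ``this individual is accepted, lies in $u$, and has label $y$,'' and for \eqref{eq:draws} it is ``this draw picks a member of $u$.'' Steps that do not take place have indicator zero. There are $|D||I|+2|D|\le6|D|/\sigma$ sequences, so all the bounds hold together with probability at least $1-\delta$. We assume them from now on.

Call $u$ \emph{heavy} if $\mu(u)\ge\rho$. The other cells have total mass at most $\rho|U|=\theta\lambda^2/2$. Summing \eqref{eq:batch} over $y$ shows that
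\begin{equation}\label{eq:copies}
\text{each $S_i$ with $i\in I$ has at least $n\mu(u)/2$ members in each heavy cell $u$.}
\end{equation}

\textbf{Step 1 (The exploration budget is large).}
Suppose $f_s$ is defined. By \eqref{eq:copies} with $i=0$, each heavy $u\in E_1$ has an observed label, so $\nu_s(u)=\bar\mu_s(u)$. Summing \eqref{eq:pooled} over these cells gives
\[
\nu_s(E_s)\ge(1-\theta)(\lambda-\theta\lambda^2/2)-\theta\lambda^2/2\ge(1-2\theta)\lambda.
\]
By \eqref{eq:pooled}, the first constraint in \eqref{eq:program}, and $\eps\le\lambda/2$,
\[
(1+\theta)\mu(A_s)+\theta\lambda^2/2\ \ge\ \bar\mu_s(A_s)\ \ge\ \nu_s(A_s)\ \ge\ (1-2\theta)\lambda^2/2.
\]
As $\theta\le1/16$, this yields $\mu(A_s)\ge\lambda^2/3$, which is (i). If $s\in I$, then \eqref{eq:batch} gives $k_s/n\ge(1-\theta)\lambda^2/3-\theta\lambda^2\ge\lambda^2/4$. Since $\beta\lambda^2n/4\ge1$, the budget satisfies $\lfloor bk_s\rfloor\ge\beta\lambda^2n/8$.

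\textbf{Step 2 ($K_s(u)\ge\kappa n\mu(u)$ for each heavy $u\in E_s$).}
We may assume $K_s(u)<n\mu(u)/4$. Then $u\notin E_1$, by \eqref{eq:copies} with $i=0$. Let $j<s$ be the last iteration with $u\notin E_j$. The update rule gives
\[
\sum\nolimits_{i=1}^{j}g(u;f_i)>\tau\ge\sum\nolimits_{i=1}^{j-1}g(u;f_i)\ge(j-1)\sigma,
\]
so $1,\dots,j\in I$. By \eqref{eq:copies} and our assumption, at least $n\mu(u)/4$ members of $u$ stay in the pool throughout each iteration $i\le j$. The whole budget is therefore spent. The pool has total weight at most $n$, so each draw picks a member of $u$ with conditional probability at least $\mu(u)g(u;f_i)/4$. By Step~1,
\[
P_s(u)\ \ge\ \frac{\beta\lambda^2n}{8}\cdot\frac{\mu(u)}{4}\cdot\tau\ \ge\ 3\kappa n\mu(u).
\]
The claim now follows from \eqref{eq:draws} and $\rho\le\mu(u)$.

\textbf{Step 3 (Summing over cells).}
For every $u\in E_s$ and every $y$,
\[
\mu(u)\,|\widehat q_s(y\mid u)-q(y\mid u)|\le\theta\mu(u,y)+\rho.
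\]
For heavy $u$ this follows from \eqref{eq:labels} and Step~2. For other $u$ the left side is below $\rho$. Now let $A\subseteq E_s$ be large, and let $\|\cdot\|$ be the $\ell_1$ norm over $A\times\{0,1\}$. The last display and \eqref{eq:pooled} give
\begin{align*}
\|\nu_s-\mu\|
&\le\sum_{u\in A}|\bar\mu_s(u)-\mu(u)|+\sum_{u\in A}\sum_y\mu(u)\,|\widehat q_s(y\mid u)-q(y\mid u)|\\
&\le2\theta\big(\mu(A)+\lambda^2\big)\ \le\ \xi\mu(A)/2.
\end{align*}
By \eqref{eq:batch}, the same bound holds for $\|\mu_t-\mu\|$. So each $\nu\in\{\nu_s,\mu_t\}$ has $\nu(A)>0$, and
\[
2\,\TV(\nu|A,\mu|A)\le\Big\|\frac{\nu}{\nu(A)}-\frac{\nu}{\mu(A)}\Big\|+\frac{\|\nu-\mu\|}{\mu(A)}
=\frac{|\mu(A)-\nu(A)|+\|\nu-\mu\|}{\mu(A)}\le\xi.
\]
Since $\eta_s|A=\nu_s|A$, this is (ii).\qed

\begin{remark}
The brevity does not come from our choice of $E_1$. KMC take for granted that each member of the pool is accepted with probability $b\lambda g(u;f_i)$. With that premise, the bound on $P_s(u)$ in Step~2 would follow at once from \eqref{eq:copies}. We use $E_1$ to prove the lower bounds in Step~1, which can fail with an empty start.
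\end{remark}

\subsection{Proof of Corollary~\ref{cor:utility}}

Lemma~\ref{lem:main} uses the constraints \eqref{eq:program} but not the optimality of $f_s$. The group-wise constraints imply \eqref{eq:program}, so the lemma covers both variants.

Let $h$ and $A$ be as in the corollary. The sets $A\subseteq G\subseteq E_s$ are large because $\mu(A)\ge\lambda^2$. Applying (ii) to $E_s$ and to $A$ gives $\eta_s(A)\ge\lambda-\eps$ and $\Pr_{\eta_s|A}[Y=0]\le a$. Thus $h$ is feasible for the program that determines $f_s$ on $G$, and $\util_{\eta_s|G}(f_s)\ge\util_{\eta_s|G}(h)$. By (ii) for $G$, replacing $\eta_s|G$ with $\mu|G$ changes each side by at most $\Gamma\xi/2$.\qed

\section{Discussion and Conclusion}

KMC's FDR guarantee reduces to one inequality for sums of indicators and a lower bound on the chance that a draw picks a given cell.

\textbf{Other learning rules.} The FDR bound uses only that $f_t$ satisfies \eqref{eq:program} and is chosen from observed data. It therefore persists under additional fairness constraints and under approximate maximization of the utility.

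\textbf{Limitations.} If the FDR of $f_0$ lies above $a$, the learning step may have no solution, for instance when $\cF=\{f_0\}$. This is why the last claim of Theorem~\ref{thm:main} asks more of $f_0$. We make no group-wise utility claim for the joint program, and we have not optimized the constant or the power of $\lambda$ in \eqref{eq:n}.

\begin{thebibliography}{9}
\bibitem{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix
\section{Additional Discussion on the Original Statements}

The proofs above do not depend on this appendix. Each example has one group, two cells $u$ and $v$, and $\lambda=1/2$. We write $\one$ for the classifier that accepts both cells and $\one_u$ for the one that accepts only $u$. The parameters in KMC's printed bound on $n$ stay fixed as $n\to\infty$, so that bound is eventually met.

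\begin{example}[\textbf{The empty start}]\label{ex:start}
Let $\mu(v)=1/n$, with label $1$ at $u$ and a fair label at $v$. Take $\cF=\{\one\}$, $g(u)=1/3$, $g(v)=2/3$, $\tau=1/2$, $\alpha=0.3$, and $\aexp=\eps=0.1$, so $b_0=1/7$. The FDR of $f_0=\one$ is $1/(2n)$. Starting from $E_1=\emptyset$ and $f_1=f_0$, as printed in \cite{KMC}, gives $E_2=\{v\}$.

Consider the event that $S_0$ has exactly one member in $v$, with label $1$, that $S_1$ has none, and that $S_2$ has exactly one, with label $0$. For $n\ge2$ its probability is at least $\frac1{2e}\cdot\frac14\cdot\frac1{2e}>\frac1{120}$. On this event $f_2=\one$ is feasible, and exploitation accepts a single individual, who has label $0$. So $\FDP_2\ge1/2$ however the budget is rounded.
\end{example}

The remaining examples concern the algorithm of Section~\ref{sec:framework}.

\begin{example}[\textbf{The sampling error}]\label{ex:margin}
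Keep $\alpha=0.3$, $a=0.2$, and $b=b_0=1/7$. Let $\mu(u)=\mu(v)=1/2$, $q(0\mid u)=a$, $q(0\mid v)=1$, and $\cF=\{\one_u\}$. By the central limit theorem, the first program is feasible with probability tending to $1/2$. Independently, with probability tending to $1/2$, more than $ak+1$ of the $k$ members of $S_1$ in $u$ have label $0$. With probability tending to one, the pool can supply $\lfloor bk\rfloor$ further acceptances, all with label $0$. Since $(1-\alpha)b=\alpha-a$, these events together force $\FDP_1>\alpha$, and their joint probability tends to $1/4$.
\end{example}

\begin{example}[\textbf{The exploration rate}]\label{ex:rate}
Let $\mu(u)=\mu(v)=1/2$, with label $1$ at $u$ and a fair label at $v$. Take $\cF=\{\one_u,\one\}$, $f_0=\one_u$, $g\equiv1/2$, $\tau=1/4$, and $\eps=0.01$. Let the utility be the probability of a true positive. Set $\alpha=0.1$ and choose $\aexp$ so that $b=b_0=3/n$. With probability tending to $1/2$, the first iteration makes exactly one draw and observes label $1$. Then $E_2=U$ and $f_2=\one$, so $\FDP_2$ concentrates at $1/4$.
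\end{example}

\begin{example}[\textbf{The comparators}]\label{ex:utility}
Use the instance of Example~\ref{ex:rate} with $\alpha=1/4$. The classifier $\one$ has FDR exactly $\alpha$ and utility $3/4$, so it is the offline optimum. The classifier $\one_u$ has utility $1/2$.

First let $f_0=\one$ and fix $a<\alpha$. Then $E_1=U$, and $f_1=\one_u$ with probability tending to one. The utility falls by $1/4$, so the conclusion of \cite[Theorem~4.2]{KMC} fails.

Next let $f_0=\one_u$, $a=\alpha$, and $b=\eps$, as in \cite[Theorem~4.3]{KMC}. In iteration $2=1/\sigma$, the estimated FDR of $\one$ is $\bar\mu_2(v)\,\widehat q_2(0\mid v)$, which is asymptotically normal about $1/4$. So with probability tending to $1/2$ we have $f_2=\one_u$, whose utility is $1/4$ below the optimum.
\end{example}

\end{document}
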